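# Large Learning Rates in Quantized Federated Edge Learning: Dimension-Free Stability and Acceleration without Momentum

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated edge learning (FEEL) with stochastic gradient quantization, convergence guarantees divide the learning rate by $\alpha=1+\sqrt d/(qK)$, where $d$ is the model size, $q$ the quantization level and $K$ the number of devices. This paper asks what the algorithm does when the learning rate is not reduced. For separable losses with a common minimizer, its behavior is not determined by the variance of the quantizer. We prove that if the learning rate is drawn at random in an arbitrarily small fraction of the rounds, the expected optimality gap decays geometrically at a learning rate independent of $d$, $q$ and $K$. The stability threshold is replaced by a slowdown that is exponential in $d/(qK)^2$, and a lower bound shows that this exponent is sharp over an explicit range. We then design a schedule of large learning rates from the gradient norms that the devices already upload. On a shared separable quadratic with condition number $\kappa$, it lowers the number of rounds from $\alpha\kappa$ to $\kappa+\alpha\sqrt\kappa$, up to a logarithm, at the same per-round latency. Finally, we show that the stability result fails for a rotated quadratic.

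## I. Introduction

The training time of a FEEL system is the number of communication rounds multiplied by the per-round latency. Gradient quantization shortens each round but adds rounds. Liu et al. [1] optimized this trade-off for the QSGD quantizer [2]. In their analysis the quantizer enters through
$$\alpha=1+\frac{\sqrt d}{qK}.$$
For $L$-smooth losses they keep the learning rate below $1/(\alpha L)$, and their estimate of the number of rounds is affine in $\alpha$.

Two details of [1] suggest looking further. Its experiments use one learning-rate schedule for all $q$, although the cap $1/(\alpha L)$ depends on $q$. Also, a footnote reports that convergence depends strongly on the sparsity of the gradients, and leaves this unexplained. The two are connected. The factor $\alpha$ describes dense gradients, but the learning rate influences whether the gradients stay dense. We therefore study the following question: **what does quantized FEEL do at learning rates far above $1/(\alpha L)$, and can such rates shorten training?**

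### A. Related work

The closest results fall into three groups.

*1) Variance-based analysis:* For unbiased compression, exact gradients and a common minimizer, the standard guarantee is $O(\alpha\kappa\log(1/\epsilon))$ rounds at a learning rate of order $1/(\alpha L)$ [3], [4]. Wang, Safaryan and Richtárik [4] refine it using smoothness matrices. Momentum gives $O(\alpha\sqrt\kappa\log(1/\epsilon))$ rounds for one device [5]. The lower bounds of [6] choose a worst-case compressor, so they do not describe QSGD itself.

*2) Learning-rate design:* Altschuler and Parrilo [7] showed that random step sizes accelerate unquantized gradient descent on separable functions. Their method uses steps longer than $2/L$. All our learning rates are at most $1/L$, and the effects we prove come from the quantizer. Gradient descent with weights rounded to a fixed grid is studied in [8], where hitting times are exponential in $d$ for a random eigenbasis. The grid of QSGD instead scales with the gradient norm, which is what makes instability possible.

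*3) Trapping:* Processes that accumulate where their jump rate vanishes are familiar from trap models [9] and laser cooling [10]. Our stability proof uses this mechanism, and its Lyapunov function was suggested by the random covering of the line [11]. No theorem from these works is needed.

To our knowledge, no earlier result gives convergence of plain QSGD at a dimension-free learning rate, or improves its $\alpha\kappa$ term through the learning rate alone.

### B. Our contribution

- **Stability at a dimension-free learning rate:** A slightly randomized learning rate gives geometric convergence for all $d$, $q$ and $K$ (Theorem 1). For fixed $\kappa$ and a fixed amount of randomization, this enlarges the known range of learning rates by a factor of order $\alpha$. Neither the randomization nor the structural assumption can be dropped (Lemma 1 and Proposition 1).
- **The number of rounds beyond the cap:** On an isotropic quadratic, and over an explicit range of learning rates $\eta$, quantization multiplies the number of rounds by $\exp(\Theta(\eta^2L^2d/(qK)^2))$ (Theorems 1 and 2).
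- **Training time reduction:** On a shared separable quadratic, a norm-dependent schedule needs $O((\kappa+\alpha\sqrt\kappa)\log(2\kappa/\epsilon))$ rounds in expectation (Theorem 3). The devices run unchanged.

The paper is theoretical, and its constants are not optimized.

### C. Organization and notations

*Organization:* Section II gives the model. Section III analyzes large learning rates, Section IV presents the schedule, and Section V concludes. Proofs are in the appendices.

*Notations:* $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_F$ are the Euclidean, $\ell_1$ and Frobenius norms. A superscript $+$ marks the value after one round. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

## II. System model

### A. Federated learning

The $K$ devices minimize $F=\frac1K\sum_kF_k$ on $\mathbb R^d$. Each $F_k$ is $L$-smooth and $\mu$-strongly convex, $\kappa=L/\mu$, and $\mathbf w_*$ minimizes $F$. In round $n$, device $k$ computes an exact or mini-batch gradient $\mathbf g_k^{(n)}$ at $\mathbf w^{(n)}$. The server sets
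$$\mathbf w^{(n+1)}=\mathbf w^{(n)}-\frac{\eta_n}{K}\sum_{k=1}^K\mathcal Q(\mathbf g_k^{(n)}).\tag{1}$$

### B. Stochastic quantization

For an integer $q\ge1$, the quantizer is given by $\mathcal Q(\mathbf 0)=\mathbf 0$ and
$$\mathcal Q(\mathbf g)_i=\frac{\|\mathbf g\|}{q}\,\mathrm{sgn}(g_i)\,J_i .$$
Here $J_i$ is the unbiased rounding of $\pi_i=q|g_i|/\|\mathbf g\|$ to a neighboring integer. All roundings are independent. Thus
$$0\le J_i\le q,\qquad J_i<\pi_i+1,\qquad \pi_i-\pi_i^2\le\operatorname{Var}J_i\le\pi_i .$$
The norm $\|\mathbf g\|$ is part of the uploaded message.

### C. Training time

As in [1], $N$ rounds take time $NT_d$. The latency $T_d$ depends on $q$, the devices and the bandwidth allocation, but not on the learning rate. It therefore suffices to count rounds. Let $N_\epsilon$ be the first round at which the expected optimality gap is at most $\epsilon$ times its initial value.

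For a nominal learning rate $\eta$, write
$$m=qK,\qquad \beta=\frac{\sqrt d}{m}=\alpha-1,\qquad s=\eta L,\qquad \theta=\frac sm,\qquad \ell=\theta^2d=(s\beta)^2 .$$
The usual cap forces $\ell<1$. We are interested in large $\ell$.

## III. Training time analysis

### A. Constant learning rate

We first record a baseline: with one device and a constant rate, a cap of the usual order is necessary.

**Lemma 1.** Let $K=1$, let $F$ be quadratic with diagonal Hessian $\mathbf H$, and use exact gradients with $\eta_n=\eta\le1/L$. Suppose that $\eta\|\mathbf H\|_F>2q$ and that all entries of $\mathbf w^{(0)}-\mathbf w_*$ have the same nonzero magnitude. Then $\|\nabla F(\mathbf w^{(n)})\|\ge\|\nabla F(\mathbf w^{(0)})\|$ for every $n$, on every sample path.

*Proof:* See Appendix A.

### B. Randomized learning rate

**Assumption 1 (Coordinate alignment).** Almost surely, for all $n$, $k$ and $i$,
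$$g_{k,i}^{(n)}=h_{k,i}^{(n)}\,(w_i^{(n)}-w_{*,i})\quad\text{for some }h_{k,i}^{(n)}\in[\mu,L].$$

The coefficients may depend on the iterate and on the mini-batch. The assumption holds for exact gradients of separable losses $F_k(\mathbf w)=\sum_if_{k,i}(w_i)$ with a common minimizer. These losses need not be quadratic or identical. It also holds for exact gradients of losses that are invariant under reflecting each coordinate about $\mathbf w_*$.

**Assumption 2 (Randomization).** The learning rate is $\eta_n=\eta U_n$, where the $U_n\in[0,1]$ are i.i.d. and independent of the mini-batches and roundings. For some $p\in(0,1]$, every interval $I\subset[0,1]$ satisfies $\mathbb P(U_n\in I)\ge p|I|$.

For example, the server may use $\eta$ with probability $1-p$, and a uniform draw from $[0,\eta]$ otherwise.

**Theorem 1.** Under Assumptions 1 and 2, let $\eta L\le cp^3/\kappa^5$. Then for all $d$, $q$, $K$, $\mathbf w^{(0)}$ and $N$,
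$$\mathbb E\|\mathbf w^{(N)}-\mathbf w_*\|^2\le2\Lambda\Big(1-\frac{p\eta\mu}{96\Lambda}\Big)^N\|\mathbf w^{(0)}-\mathbf w_*\|^2,\qquad \Lambda=\exp\Big(\frac{C\kappa^5\ell}{p^4}\Big).$$
In particular, the expected optimality gap decays geometrically, and $\mathbf w^{(N)}\to\mathbf w_*$ almost surely.

*Proof:* See Appendix B.

**Remark 1 (Variance does not explain the result).** Replace $\mathcal Q$ by unbiased random sparsification with variance $(\sqrt d/q)\|\mathbf g\|^2$, which is the bound used in [1]. For $F_k=\frac L2\|\mathbf w\|^2$ and uniform $U_n$, each round multiplies the expected gap by exactly $1-s+\alpha s^2/3$. This exceeds one once $s>3/\alpha$. So Theorem 1 cannot follow from unbiasedness and the variance bound.

**Remark 2 (The role of sparsity).** The intuition is as follows. A coordinate with a small error $z$ is updated with probability proportional to $z$, so it waits for a time of order $1/z$. A step of random length leaves a coordinate within distance $z$ of its optimum with probability proportional to $z$. The waiting times thus have infinite mean, and coordinates accumulate near their optima. The gradient becomes sparse enough for the learning rate to be stable.

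### C. Number of communication rounds

The exponential factor in Theorem 1 is real.

**Theorem 2.** Let $F_k=\frac L2\|\mathbf w-\mathbf w_*\|^2$ for all $k$. Use exact gradients, uniform $U_n$ and $s\le1$. Suppose that all entries of $\mathbf w^{(0)}-\mathbf w_*$ have the same nonzero magnitude. There is an absolute constant $\ell_0$ such that, if $\ell_0\le\ell\le s^{-2}$,
$$\mathbb E\log\frac{\|\mathbf w^{(N)}-\mathbf w_*\|}{\|\mathbf w^{(0)}-\mathbf w_*\|}\ge-C-CsNe^{-c\ell}.$$
For every $\ell\ge\ell_0$, the same bound holds with $e^{-c\sqrt\ell}$ in place of $e^{-c\ell}$.

*Proof:* See Appendix C.

**Remark 3 (Impact of the quantization level).** Combine Theorems 1 and 2 using Jensen's inequality. For $s,\epsilon\le c$ and $\ell_0\le\ell\le s^{-2}$, this problem has
$$N_\epsilon=\frac1{\eta L}\exp\Big(\Theta\Big(\frac{\eta^2L^2d}{q^2K^2}\Big)\Big)\log\frac1\epsilon .$$
Lowering $q$ at a fixed randomized learning rate never destroys convergence here. However, the number of rounds leaves the regime in which it is affine in $1/q$.

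Assumption 1 ties the loss to the axes of the quantizer. The next result shows that some such condition is needed.

**Proposition 1.** Let $d$ be a power of two. There are a quadratic loss with $\kappa\le2$, shared by all devices, and an initial point with the following property. With exact gradients, uniform $U_n$ and $C/\sqrt\beta\le s\le1$,
$$\mathbb E\|\nabla F(\mathbf w^{(N)})\|^2\ge2^N\|\nabla F(\mathbf w^{(0)})\|^2>0 .$$

*Proof:* See Appendix D.

## IV. Training time minimization

### A. Learning-rate design

In Section III, sparsity arises slowly and by chance. The server can also create it deliberately and then preserve it.

Suppose all devices share the loss and use exact gradients. They then report the same norm $r_n=\|\nabla F(\mathbf w^{(n)})\|$. With $\eta_n=m\Delta/r_n$, every coordinate moves by an integer multiple of $\Delta$. A coordinate that leaves a position close to its optimum can therefore return to exactly that position.

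Algorithm 1 first shrinks the spacing, which brings the high-curvature coordinates close to their optima. It then restores the large spacing to make progress on the low-curvature coordinates.

> **Algorithm 1: One epoch of the norm-dependent schedule**
>
> 1. Let $R$ be the current gradient norm, and set
> $$h_*=\max\{\sqrt{\mu L},\,L/\beta\},\qquad \Delta=\frac{R}{32h_*\sqrt d},\qquad j_*=\lceil\log_2(L/h_*)\rceil .$$
> 2. For $j=0,\dots,j_*$, run the phase $(\Delta_j,t_j)=(4^{-j}\Delta,\ 8\cdot2^{-j}/h_*)$.
> 3. Run the phase $(\Delta,\ 8/\mu)$.
>
> The phase $(\Delta',t)$ repeats (1) with $\eta_n=m\Delta'/r_n$ until its learning rates sum to at least $t$. As soon as $r_n\le R/2$, the epoch ends early, and round $n$ starts the next epoch.

### B. Performance guarantee

**Theorem 3.** Let $\beta\ge1$. Suppose all devices use exact gradients of $F(\mathbf w)=\frac12\sum_ih_i(w_i-w_{*,i})^2$, with unknown $h_i\in[\mu,L]$. For $\epsilon\in(0,1)$, repeated epochs of Algorithm 1 reach a point with $F(\mathbf w)\le\epsilon F(\mathbf w^{(0)})$ after at most
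$$C\Big(\kappa+\frac{\sqrt{d\kappa}}{qK}\Big)\log\frac{2\kappa}\epsilon$$
rounds in expectation. Every learning rate used is at most $1/(16L)$.

*Proof:* See Appendix E.

For $\beta<1$, the standard bound is already $O(\kappa\log(1/\epsilon))$.

**Remark 4 (Impact on training time).** At fixed $q$ and bandwidth allocation, the training time bound improves by a factor of order $\min\{\alpha,\sqrt\kappa\}$, apart from the logarithm. The quantization term stops dominating at $qK\ge\sqrt{d/\kappa}$, instead of $qK\ge\sqrt d$.

For $K=1$ this is a provable separation from constant rates. Take $\mathbf H=\operatorname{diag}(L,\dots,L,\mu)$ with $d,\kappa\ge2$. By Lemma 1, a constant rate $\eta\le1/L$ that converges from every initial point satisfies $\eta\le2\sqrt2/(\beta L)$. Started on the last coordinate axis, it needs $\Omega(\beta\kappa\log(1/\epsilon))$ rounds.

When $K=1$ and $\alpha\ge\sqrt\kappa$, Theorem 3 matches the momentum bound of [5] on this class, up to the logarithm. Our improvement concerns the update (1). We claim no advantage over methods that use momentum or coordinate-wise learning rates.

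## V. Conclusion

For losses aligned with the axes of the quantizer, the variance factor $\alpha$ determines neither the stability nor the speed of quantized FEEL. Randomizing the learning rate removes the dimension from the stability condition, and controlling the step spacing replaces $\alpha\kappa$ by $\kappa+\alpha\sqrt\kappa$. We have not determined the exponent in Theorem 2 for $\ell>s^{-2}$, the behavior of large constant rates for $K\ge2$, or whether Theorem 3 is optimal among schedules. Gradient noise that persists at the optimum is also outside our analysis.

Throughout the appendices, $\mathbf w_*=\mathbf 0$.

## Appendix A: Proof of Lemma 1

Write $\mathbf H=\operatorname{diag}(h_i)$, $\mathbf g=\mathbf H\mathbf w$, $r=\|\mathbf g\|$, $A=\sum_ih_i|g_i|$ and $\Delta=\eta r/q$. Then $|g_i^+|=\big||g_i|-h_i\Delta J_i\big|$. We claim that
$$(g_i^+)^2-g_i^2\le h_i\Delta\,(|g_i^+|-|g_i|).$$
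This is trivial if $J_i=0$. If $J_i\ge1$, then $|g_i^+|+|g_i|\ge h_i\Delta$, which gives the claim whenever $|g_i^+|\le|g_i|$. That covers $J_i\ge2$, because then $J_i<2\pi_i$ and so $h_i\Delta J_i<2|g_i|$. In the remaining case $J_i=1$ and $|g_i^+|+|g_i|=h_i\Delta$, so equality holds.

Summing over $i$ gives $2r(r^+-r)\le(r^+)^2-r^2\le\Delta(A^+-A)$. Hence $A-2qr/\eta$ never decreases. Also $A\le\|\mathbf H\|_F\,r$, with equality initially. Therefore
$$(\|\mathbf H\|_F-2q/\eta)\,r_n\ge(\|\mathbf H\|_F-2q/\eta)\,r_0 .\qquad\blacksquare$$

## Appendix B: Proof of Theorem 1

Set
$$\nu=\frac p{32\kappa},\qquad\lambda=\frac\nu{2\kappa},\qquad M=\frac{384\kappa}{p\nu^2\lambda},\qquad b=M\theta^2,\qquad a=\frac{6\kappa}{\nu\theta}.$$
Then $M=O(\kappa^5/p^4)$. Since $\theta\le s\le cp^3/\kappa^5$, a small enough $c$ ensures
$$\frac{108(b+s)}\lambda+\frac{36s}{\lambda^2}\le\nu,\qquad\frac{192\kappa s}{p\nu\lambda}\le1.\tag{2}$$
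In particular, $2b$, $2\kappa s$, $9s$ and $6s/\lambda$ are all at most one.

For $\mathbf w\ne\mathbf 0$, put $z_i=|w_i|$, $\rho=\|\mathbf w\|$, $A=\|\mathbf w\|_1$ and $R=\rho+\lambda\theta A$. The Lyapunov function is
$$V(\mathbf w)=\int_0^\infty\frac{Z(t)}{(t+a/R)^3}\,dt,\qquad Z(t)=\prod_{i=1}^d\big(1-be^{-tz_i}\big).$$
The origin is absorbing, and we set $V(\mathbf 0)=0$. With $\Lambda_0=e^{2bd}=e^{2M\ell}$, we have $\Lambda_0^{-1}\le Z\le1$. Hence
$$\Lambda_0^{-1}R^2\le2a^2V\le R^2.\tag{3}$$

### A. One round

Condition on the past and on the current mini-batches. Let $\Delta_k=\eta\|\mathbf g_k\|/m\le\theta\rho$ and $D_i=\sum_k\Delta_kJ_{k,i}$. By Assumption 1,
$$z_i^+=|z_i-UD_i|,$$
and $U,D_1,\dots,D_d$ are independent. With $\delta=m\kappa/\rho$,
$$\frac{sz_i}\kappa\le\mathbb ED_i\le sz_i,\qquad0\le D_i\le s\rho,\qquad\sum_k\pi_{k,i}\le\delta z_i .$$

Define
$$\mathcal O=\{(k,i):z_i\le\Delta_k\},\qquad P=\sum_{\mathcal O}\pi_{k,i},\qquad G=\theta^2P/s .$$
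We have $\operatorname{Var}D_i\le\sum_k\Delta_k^2\pi_{k,i}$. Using $\Delta_k\le\theta\rho$ everywhere gives the first bound below. Using $\Delta_k<z_i$ outside $\mathcal O$ gives the second:
$$\sum_i\mathbb ED_i^2\le s^2\rho^2+s\theta\rho A,\qquad\sum_i\mathbb ED_i^2\le(1+s)\sum_iz_i\mathbb ED_i+sG\rho^2.\tag{4}$$
The same split and the Cauchy–Schwarz inequality give $sA/\kappa\le\sum_{k,i}\Delta_k\pi_{k,i}\le\theta\rho P+m\rho$. That is,
$$\theta A\le\kappa\rho(1+G).\tag{5}$$

By concavity of the square root, $R^+\le R(1+\omega)$, where $\omega=\sum_i\omega_i$ and
$$\omega_i=\frac1R\Big(\frac{-2Uz_iD_i+U^2D_i^2}{2\rho}+\lambda\theta D_i\Big).$$
Let $\bar\omega_i=(z_iD_i/\rho+D_i^2/(2\rho)+\lambda\theta D_i)/R$. The bounds above yield
$$|\omega_i|\le\bar\omega_i\le3s,\qquad\sum_i\mathbb E\bar\omega_i\le\frac{2s(\rho+\theta A)}R\le\frac{2s}\lambda.\tag{6}$$

### B. A shift inequality for each coordinate

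Let $\tau=2\delta$. For $t\ge0$ and $u\in[0,1]$, we claim that
$$\mathbb E[e^{-tz_i^+}\mid U=u]\ge e^{-(t+\tau)z_i}+\frac12\sum_{k:(k,i)\in\mathcal O}\pi_{k,i}e^{-t|z_i-u\Delta_k|}.\tag{7}$$

The event $z_i^+>z_i$ requires $D_i>2z_i$. By the union bound and Markov's inequality, this has probability at most $\min\{\delta z_i,1/2\}$. So $z_i^+\le z_i$ with probability at least $e^{-\tau z_i}$. This proves (7) when the sum is empty.

Otherwise $z_i\le\theta\rho$, so $\delta z_i\le\kappa s\le1/2$ and each $J_{k,i}$ is Bernoulli. All of them vanish with probability at least $1-\delta z_i\ge e^{-\tau z_i}$. Only the $k$-th equals one with probability at least $\pi_{k,i}/2$. Adding these disjoint events proves (7).

### C. Bound on the integrand

Fix $t\ge0$, and put $\sigma=t+a/R$ and $\gamma=a/(R\sigma)\in(0,1]$. The main step is
$$\mathbb E[e^{3\gamma\omega}Z^+(t)]\le e^{-\gamma\nu sR/\rho}\,Z(t+\tau).\tag{8}$$

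Let $f_i=1-be^{-(t+\tau)z_i}$ and $f_i^+=1-be^{-tz_i^+}$, so that $|f_i^+/f_i-1|\le2b$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
$$\frac{f_i^+}{f_i}e^{3\gamma\omega_i}\le\frac{f_i^+}{f_i}+3\gamma\omega_i+\gamma(6b+54s)\bar\omega_i .$$
Given $U$, the coordinates are independent. Take conditional expectations, multiply over $i$, and apply (6) and (7):
$$\frac{\mathbb E[e^{3\gamma\omega}Z^+(t)\mid U]}{Z(t+\tau)}\le\exp\big(-\Gamma(U)+3\gamma\,\mathbb E[\omega\mid U]+\gamma e_0\big).\tag{9}$$
Here
$$\Gamma(u)=\frac b2\sum_{\mathcal O}\pi_{k,i}e^{-t|z_i-u\Delta_k|},\qquad e_0=\frac{108(b+s)s}\lambda .$$

*Case 1: $G\le\nu$.* By (5), $\lambda\theta A\le\nu\rho$, so $R\le2\rho$. Use $U^2\le U$, $\mathbb EU\ge p/2$ and the second bound in (4) to get
$$R\,\mathbb E\omega\le s\rho\Big(-\frac p{8\kappa}+\frac G2+\nu\Big)\le-2\nu s\rho .$$
Hence $\mathbb E\omega\le-\nu s$. Also $|3\gamma\mathbb E[\omega\mid U]|\le6\gamma s/\lambda\le1$. Drop $\Gamma$ in (9) and average over $U$, again using $e^x\le1+x+x^2$. By (2), the result is at most
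$$\exp\big(\gamma(-3\nu s+36s^2/\lambda^2+e_0)\big)\le e^{-2\gamma\nu s}.$$
This proves (8) in this case.

*Case 2: $G>\nu$.* By (2) and (6), $3\mathbb E[\omega\mid U]+e_0\le7s/\lambda$. So it suffices to show
$$-\log\mathbb Ee^{-\Gamma(U)}\ge\gamma\Big(\frac{7s}\lambda+\frac{\nu sR}\rho\Big).\tag{10}$$
Put $v=t\theta\rho$ and $B=bP/2=MsG/2$.

If $v\le1$, then $\Gamma(u)\ge B/e$ for every $u$. By (5), $R/\rho\le2+G$. The right side of (10) is therefore at most $10sG/(\lambda\nu)\le B/e$.

If $v>1$, Jensen's inequality with weights $\pi_{k,i}/P$ gives
$$\mathbb Ee^{-\Gamma(U)}\le\max_{(k,i)\in\mathcal O}\mathbb E\exp\big(-Be^{-t|z_i-U\Delta_k|}\big).$$
On $\mathcal O$ we have $z_i/\Delta_k\in[0,1]$ and $t\Delta_k\le v$. By Assumption 2, $t|z_i-U\Delta_k|\le1$ with probability at least $p/v$. Thus
$$-\log\mathbb Ee^{-\Gamma(U)}\ge\frac pv(1-e^{-B/e})\ge\frac{p\min\{B,1\}}{4v}\ge\frac{48\kappa s}{\nu\lambda v}.$$
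The last step uses $B\ge Ms\nu/2=192\kappa s/(p\nu\lambda)$ and (2). On the other hand, $\gamma\le\gamma R/\rho\le a\theta/v=6\kappa/(\nu v)$. So the right side of (10) is at most $48\kappa s/(\nu\lambda v)$. This completes the proof of (8).

### D. Contraction

The weighted AM–GM inequality gives
$$\frac{t+a/R^+}\sigma=1-\gamma+\gamma\frac R{R^+}\ge\Big(\frac R{R^+}\Big)^\gamma\ge e^{-\gamma\omega}.$$
Moreover $\gamma\nu sR/\rho=3\tau/\sigma$, and $\sigma^{-3}e^{-3\tau/\sigma}\le(\sigma+\tau)^{-3}$. Hence (8) implies
$$\mathbb E\frac{Z^+(t)}{(t+a/R^+)^3}\le\frac{Z(t+\tau)}{(t+\tau+a/R)^3}.$$
Integrate over $t$, and use $\tau R/a\ge\nu s/3$ and (3):
$$\mathbb EV^+\le V-\int_0^\tau\frac{Z(t)\,dt}{(t+a/R)^3}\le V-\frac{R^2}{2a^2\Lambda_0}\Big(1-\frac1{(1+\nu s/3)^2}\Big)\le\Big(1-\frac{\nu s}{3\Lambda_0}\Big)V .$$
Finally, $\nu s/3=p\eta\mu/96$ and $\rho^2\le R^2\le(1+\sqrt\ell)^2\rho^2\le2e^\ell\rho^2$. Iterating and applying (3) proves the theorem with $\Lambda=e^{(2M+1)\ell}$. Almost sure convergence follows because the second moments are summable. $\blacksquare$

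## Appendix C: Proof of Theorem 2

Keep $z_i$, $\rho$, $A$ and $D_i$ from Appendix B. Now $\delta=m/\rho$ and $D_i=\theta\rho J_i$, where $J_i=\sum_kJ_{k,i}$ has mean $\delta z_i$. Almost surely no coordinate ever equals zero. In this appendix, let $G=\theta A/\rho\le\sqrt\ell$.

Define
$$\tau_0=\sqrt d/\rho_0,\qquad\tau_{n+1}=\tau_n+\delta_n,\qquad y_n=\theta\rho_n\tau_{n+1}.$$
With $\psi(x)=\log(1+1/x)$ and $\chi(y)=1+\log(1+y)$, let
$$\Phi=\log\tau+\frac4d\sum_i\psi(\tau z_i).$$
By the AM–GM inequality, $\Phi\ge\frac1d\sum_i\log(1/z_i)\ge\log(\sqrt d/\rho)$. Initially $\Phi_0=\log(\sqrt d/\rho_0)+4\log2$. It therefore suffices to bound the drift of $\Phi$, after adding a bounded nonnegative correction.

### A. Drift of $\Phi$

We have $\mathbb P(J_i=0)\le e^{-\delta z_i}$ and $\mathbb P(J_i\ge1)\le\delta z_i$.

Since $\psi(x)\ge1/(1+x)$, we have $\psi(x)-\psi'(x)\ge1/x$. So on $[0,\delta]$, the derivative of $x\mapsto e^{-xz_i}\psi((\tau+x)z_i)$ is at most $-e^{-\delta z_i}/(\tau+x)$. Integrating gives
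$$e^{-\delta z_i}\psi(\tau^+z_i)-\psi(\tau z_i)\le-e^{-\delta z_i}\log(\tau^+/\tau).$$
Given $J_i\ge1$, the variable $\tau^+z_i^+$ has density at most $2/y$. As $\psi$ is decreasing,
$$\mathbb E[\psi(\tau^+z_i^+)\mid J_i\ge1]\le\frac2y\int_0^{y/2}\psi\le\frac{2\chi(y)}y .$$

For $\ell_0\ge16$, the average of $e^{-\delta z_i}$ is at least $1-\delta A/d\ge1-1/\beta\ge3/4$. Also $\delta A/d=sG/\ell$ and $\log(\tau^+/\tau)\ge\delta/\tau^+=s/y$. Together these give
$$\mathbb E\Phi^+-\Phi\le\frac sy\Big(-2+\frac{8G\chi(y)}\ell\Big).\tag{11}$$
Since $G\le\sqrt\ell$, the right side is positive only if $\chi(y)>\sqrt\ell/4$. It is then at most $Cse^{-c\sqrt\ell}$, provided $\ell_0$ is large. This proves the last claim of the theorem.

### B. Removing $G$ when $s^2\ell\le1$

Let $\varphi(y)=\chi(y)/(1+y)\in(0,1]$. The quantity $-y\varphi'(y)/\varphi(y)$ lies in $[0,1]$, and is at least $1/5$ for $y\ge1$.

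Put $v=\rho^+/\rho$. Then $y^+\ge vy$, so $\varphi(y^+)\le\varphi(vy)$. Moreover $v^2=1-2UX+U^2Y$, where
$$X=\sum_i\frac{z_iD_i}{\rho^2},\qquad Y=\sum_i\frac{D_i^2}{\rho^2}\ge Y_0:=\theta^2\sum_iJ_i .$$

The ratio $\varphi(vy)/\varphi(y)$ is at most $1/v$ for $v\le1$. For $v\ge1$ it is at most $1$, and at most $v^{-1/5}$ if $y\ge1$. As a function of $v^2\ge1/4$, this upper bound is nonincreasing and $4$-Lipschitz. So on $\{v\ge1/2\}$,
$$\frac{\varphi(vy)}{\varphi(y)}\le1+8X-c\,\mathbf 1_{\{y\ge1\}}U^2\min\{Y_0,1\},$$
and the right side is always nonnegative.

We have $\mathbb EX=s$, $\mathbb EY_0=sG\le1$ and $\mathbb EY_0^2\le2sG$. Hence $\mathbb E\min\{Y_0,1\}\ge\mathbb E[Y_0-Y_0^2/4]\ge sG/2$.

It remains to treat $\{v<1/2\}$. Projecting $\mathbf w^+$ on $\mathbf w$ gives $v\ge|1-UX|$, so this event requires $X>1/2$. Now $X$ is a sum of independent variables in $[0,s]$ with total mean $s$. Thus $\mathbb EX^3\le5s^3$, and $\mathbb P(X>1/2)\le40s^3\le40s/\ell$. Given such an $X$, the density of $|1-UX|$ is at most $4$. Therefore
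$$\mathbb E[\varphi(vy);\,v<1/2]\le\frac{160s}{\ell y}\int_0^y\varphi\le\frac{80s\chi(y)^2}{\ell y}.$$

Combining the two events, there is an absolute $c_1>0$ with
$$\mathbb E\varphi(y^+)-\varphi(y)\le\frac sy\Big(8\chi-c_1G\chi\mathbf 1_{\{y\ge1\}}+\frac{80\chi^2}\ell\Big).$$
Add $8/(c_1\ell)$ times this inequality to (11). For $y\ge1$ the terms containing $G$ cancel. For $y<1$ we have $8G\chi/\ell\le16/\sqrt\ell\le1$ when $\ell_0\ge256$. So the drift of $\Phi+8\varphi(y)/(c_1\ell)$ is at most
$$\frac sy\Big(-1+\frac{C\chi(y)}\ell+\frac{C\chi(y)^2}{\ell^2}\Big).$$
This is positive only if $\chi(y)\ge c\ell$, and is then at most $Cse^{-c\ell}$. Summing over $N$ rounds completes the proof. $\blacksquare$

## Appendix D: Proof of Proposition 1

Let $\mathbf W$ be the symmetric orthogonal Hadamard matrix with entries $\pm1/\sqrt d$. Take the Hessian $\mathbf H=L(3\mathbf I+\mathbf W)/4$, whose eigenvalues lie in $\{L/2,L\}$. Let $\mathbf g=\mathbf H\mathbf w$ and $r=\|\mathbf g\|$. Let $\mathbf e$ be the averaged quantization error, with $\sigma^2=\mathbb E\|\mathbf e\|^2$. Its entries are independent, centered and bounded by $r$, and
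$$\mathbf g^+=(\mathbf I-\eta U\mathbf H)\mathbf g-\eta U\mathbf H\mathbf e .$$

Put $c_0=1/(32\sqrt{32})$, and call $\mathbf g$ *dense* if $\|\mathbf g\|_1\ge c_0\sqrt d\,r$. For dense $\mathbf g$ and large $s^2\beta$,
$$\sigma^2\ge\frac{r\|\mathbf g\|_1}m-\frac{r^2}K\ge\frac{c_0\beta r^2}2,\qquad s^2\sigma^2\ge2r^2 .$$

The sum $\xi_j=\sum_{i\ne j}H_{ji}e_i$ has variance at least $L^2\sigma^2/(32d)$. Each of its terms is bounded by its standard deviation. Hence $\mathbb E\xi_j^4\le4(\mathbb E\xi_j^2)^2$, and Hölder's inequality gives $\mathbb E|\xi_j|\ge\frac12(\mathbb E\xi_j^2)^{1/2}$. Since $\xi_j$ is centered, $\mathbb E|x+\xi_j|\ge\frac12\mathbb E|\xi_j|$ for every $x$. Conditioning on $e_j$ in row $j$, we obtain for each fixed $U\ge1/2$
$$\mathbb E\|\mathbf g^+\|_1\ge4c_0s\sigma\sqrt d,\qquad\mathbb E\|\mathbf g^+\|^2\le r^2+s^2\sigma^2\le2s^2\sigma^2 .$$

So $\zeta=\|\mathbf g^+\|_1/\sqrt d-c_0\|\mathbf g^+\|$ has mean at least $2c_0s\sigma$ and second moment at most $2s^2\sigma^2$. By the Cauchy–Schwarz inequality, $\zeta\ge c_0s\sigma$ with probability at least $c_0^2/2$. On that event $\mathbf g^+$ is dense and $\|\mathbf g^+\|^2\ge c_0^3s^2\beta r^2/2$.

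Starting from $\mathbf g=(1,\dots,1)$ and iterating gives $\mathbb Er_N^2\ge(c_0^5s^2\beta/8)^Nr_0^2$. The base is at least $2$ when $C$ is large. $\blacksquare$

## Appendix E: Proof of Theorem 3

Within an epoch $r_n>R/2$, so $\eta_n\le2m\Delta/R=1/(16\beta h_*)\le1/(16L)$. Also $h_*\le L$, and every phase has $t\ge1/L$.

### A. One phase

**Lemma 2.** Suppose the phase $(\Delta',t)$ starts at $\mathbf w$. Let $B_i=\Delta'\min\{|w_i|,\Delta'/2\}$, and let $\mathcal E$ be the event that the phase is completed. Then
$$\mathbb E[(w_i^{\rm end})^2;\mathcal E]\le e^{-h_it/2}w_i^2+4B_i.\tag{12}$$
The expected number of rounds in the phase is at most
$$\frac{3t}{m\Delta'}\Big(\sum_ih_i^2(w_i^2+B_i)\Big)^{1/2}.\tag{13}$$

*Proof:* Fix $i$ and drop the index. Let $x_n$ be the coordinate after $n$ rounds of the phase. Its distance to $\Delta'\mathbb Z$ does not change. Every real $x$ satisfies $\Delta'|x|\le x^2+\Delta'\operatorname{dist}(x,\Delta'\mathbb Z)$, so $\Delta'|x_n|\le x_n^2+B$.

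Given the past, $x_{n+1}$ has mean $(1-\eta_nh)x_n$ and variance at most $\eta_nh\Delta'|x_n|$. Hence
$$\mathbb E[x_{n+1}^2\mid\text{past}]\le(1-\eta_nh/2)x_n^2+\eta_nhB.\tag{14}$$
Let $S_n=\sum_{l<n}\eta_l$, so that $S_n\le t+1/(16L)\le2t$. In the following sums we stop at the end of the phase or at a fixed horizon, and then let the horizon grow.

Multiply (14) by $e^{hS_{n+1}/2}$ and sum. Since $\sum_n\eta_nhe^{hS_{n+1}/2}\le2e^{1/16}e^{ht/2}$, we obtain (12).

Next we show that $\mathbb E\sum_n\eta_nx_n^2\le4t(x_0^2+B)$. If $2ht\ge1$, summing (14) gives the bound $2x_0^2/h+4tB$. If $2ht<1$, multiplying (14) by $2t-S_{n+1}$ and summing gives the bound $2tx_0^2+4t^2hB$. Both suffice.

The number of rounds equals $\sum_n\eta_nr_n/(m\Delta')$. By the Cauchy–Schwarz inequality, its mean is at most $(2t\,\mathbb E\sum_n\eta_nr_n^2)^{1/2}/(m\Delta')$. This gives (13). $\blacksquare$

### B. Progress in one epoch

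Let $\mathbf w$ be the start of the epoch. Quantities at later phase boundaries are counted as zero if the epoch has ended early. Fix a coordinate, and put $x=h_i/h_*$.

By (12), its second moment after phase $j$ is at most $e^{-4x}w_i^2+u_j$, where
$$u_0=2\Delta^2,\qquad u_j=e^{-4x2^{-j}}u_{j-1}+2\Delta_j^2 .$$
Let $j'=\max\{0,\lfloor\log_2x\rfloor\}\le j_*$. Since $48e^{-4}<1$, induction gives $u_j\le3\Delta_j^2$ for $j\le j'$. A geometric sum then gives $u_j\le4\Delta_{j'}^2$ for $j\ge j'$. Also $\Delta_{j'}\le\Delta\min\{1,4/x^2\}$. Consequently,
$$h_i^2u_j\le3L^2\Delta_j^2+16h_*^2\Delta^2,\qquad h_i^2u_{j_*}\le16h_*^2\Delta^2,\qquad h_i^2\Delta\sqrt{u_{j_*}}\le8h_*^2\Delta^2.\tag{15}$$

Recall that $dh_*^2\Delta^2=R^2/1024$. At the start of the last phase, the expected squared gradient norm is therefore at most $65R^2/64$. Using $xe^{-2x}\le1$, the quantities $B_i$ of that phase satisfy
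$$\sum_ih_i^2\,\mathbb EB_i\le h_*\Delta\sum_ih_i|w_i|+8dh_*^2\Delta^2\le\frac{R^2}{32}+\frac{R^2}{128}.$$

By (12), completed epochs contribute at most $(\frac{65}{64}e^{-4}+\frac5{32})R^2<R^2/4$ to the expected final squared gradient norm. Epochs that end early contribute at most $R^2/4$. So each epoch at least halves the squared gradient norm in conditional expectation.

### C. Number of rounds

By (13), (15) and Jensen's inequality, the expected length of phase $j$ is at most
$$\frac{Ct_j}{m\Delta_j}\big(R+\sqrt d\,L\Delta_j\big)\le C\beta\Big(2^j+\frac{2^{-j}L}{h_*}\Big).$$
The sum over $j\le j_*$ is $O(\beta L/h_*)=O(\beta\sqrt\kappa)$. The last phase has expected length
$$O\Big(\frac R{\mu m\Delta}\Big)=O\Big(\frac{\beta h_*}\mu\Big)=O(\beta\sqrt\kappa+\kappa).$$

Stop at the first epoch boundary with $r^2\le\epsilon r_0^2/\kappa$. There,
$$F(\mathbf w)\le\frac{r^2}{2\mu}\le\frac{\epsilon r_0^2}{2L}\le\epsilon F(\mathbf w^{(0)}).$$
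By Markov's inequality, more than $l$ epochs are needed with probability at most $\kappa2^{-l}/\epsilon$. The expected number of epochs is thus $O(\log(2\kappa/\epsilon))$. The bound on the expected length of an epoch holds conditionally on its starting point, so the two bounds multiply. $\blacksquare$
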